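\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Sy}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{A cube root law for weakly infeasible and singular SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

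\begin{abstract}
A weakly infeasible semidefinite feasibility problem of order $n$ can approach the positive semidefinite cone using at most $n-1$ directions. We determine how rare it is to need exactly $m$ directions, by computing the codimension of the set of such problems for every matrix order and every number of variables. Its least value is $2,4,8,15,25,39,\dots$ for $m=1,2,\dots$, and grows like $m^3/8$. The same method gives the exact codimension of the feasible problems of singularity degree $d$, whose least value is $1,2,5,10,18,30,\dots$. Consequently, in a generic family depending on $p$ parameters, both the number of directions and the singularity degree stay below $2p^{1/3}$, whatever the size of the problems. The constant $2$ is best possible.
\end{abstract}

\section{Introduction.}

The subject of this article is the semidefinite feasibility problem (SDFP)
\begin{equation}\label{sdfp}
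\text{find } x\in F\cap K_n,\qquad F=L+c.
\end{equation}
Here $L$ is a subspace of the space $\Sy_n$ of real symmetric matrices of order $n$, $c\in\Sy_n$, and $K_n$ is the positive semidefinite cone. We identify \eqref{sdfp} with the affine space $F$ and write $k=\dim L$ for its number of variables. The problem is called
\begin{itemize}
\item \emph{strongly feasible} if $F$ contains a positive definite matrix;
\item \emph{weakly feasible} if $F$ meets $K_n$, but only in singular matrices;
\item \emph{weakly infeasible} if $F$ misses $K_n$ although $\dist(F,K_n)=0$;
\item \emph{strongly infeasible} if $\dist(F,K_n)>0$.
\end{itemize}
In the two middle cases $F$ is said to be in \emph{weak status}. For such a problem, the \emph{number of directions} needed to approach the cone is
\[
\mu(F)=\min\{\dim F' \mid F'\subseteq F \text{ is an affine space and } \dist(F',K_n)=0\}.
\]
Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} proved that $\mu(F)\le n-1$ when $F$ is weakly infeasible. They singled out the \emph{directionally weakly infeasible} (DWI) problems, which are those with $\mu(F)=1$, and gave a $3\times3$ problem that is not DWI. This leaves open which behaviour is the rule and which is the exception. We ask:

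\medskip
{\it How many coincidences in the data does it take for a problem to need $m$ directions? That is, what is the codimension of the set of weakly infeasible problems with $\mu(F)=m$?}
\medskip

One might expect each direction to cost one equation. We will show that the total cost is at least cubic in $m$. Theorem~\ref{thm:W} gives the exact codimension for all $n,k,m$ as the least weight of a path of integer points. Theorem~\ref{thm:D} does the same for feasible problems of singularity degree $d$, that is, those requiring $d$ steps of facial reduction. In Theorem~\ref{thm:min} we minimize over $k$. The minima do not depend on $n$, as long as $n>m$ or $n>d$, respectively. They are
\begin{equation}\label{kappa}
\kappa(m)=\begin{cases}2,& m=1,\\ (m^3+m^2+10m)/8,& m \text{ even},\\ (m^3+m^2+11m-5)/8,& m\ge3\text{ odd},\end{cases}
\end{equation}
for the number of directions, and
\begin{equation}\label{sigma}
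\sigma(d)=\begin{cases}(d^3+4d)/8,& d\text{ even},\\ (d^3+3d+4)/8,& d\text{ odd},\end{cases}
\end{equation}
for the singularity degree. The first values are as follows.
\[
\begin{array}{c|cccccccc}
m&1&2&3&4&5&6&7&8\\\hline
\kappa(m)&2&4&8&15&25&39&58&82\\
\sigma(m)&1&2&5&10&18&30&46&68
\end{array}
\]
In particular, weak infeasibility has codimension two, and all weakly infeasible problems outside a subset of smaller dimension are DWI. The dependence on $k$ has an arithmetic feature: for even $m$, the codimension involves the distance from $k$ to the nearest triangular number (Theorem~\ref{thm:large}).

One application concerns problems that depend on $p$ parameters. A small random perturbation removes weak status from a single problem, but it need not remove it from a whole family. Corollary~\ref{cor:fam} says exactly what can survive: $m$ directions if and only if $\kappa(m)\le p$, and singularity degree $d$ if and only if $\sigma(d)\le p$. Sturm \cite{Sturm} showed that a feasible problem of singularity degree $d$ has a H\"older error bound with exponent $2^{-d}$ on bounded sets. Thus, throughout a generic family, the worst-case exponent $2^{-(n-1)}$ may be replaced by $2^{-2p^{1/3}}$.

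Let us place these results among earlier ones. Facial reduction is due to Borwein and Wolkowicz \cite{BW}. Liu and Pataki \cite{LP} gave certificates of weak infeasibility for general cones. Pataki and Touzov \cite{PT} found an echelon form from which every weakly infeasible SDFP can be generated. More recently, Pataki \cite{P26} gave a normal form for programs that fail strict complementarity, and studied experimentally how common the associated large errors are. These normal forms describe all instances of a pathology, but with redundant parameters, so they do not directly give the dimension of the set of instances.

It is well known that almost every conic program is regular in various senses; see Alizadeh, Haeberly and Overton \cite{AHO}, Pataki and Tun\c{c}el \cite{PTu}, and D\"ur, Jargalsaikhan and Still \cite{DJS}. The work closest to ours is that of Jiang and Sturmfels \cite{JS}. They proved that the linear projections under which the image of $K_n$ is not closed have codimension one, and they identified the components of the resulting hypersurface. The lower bound two for weak infeasibility can be deduced from their theorem, and their components correspond to our paths of length one. We are not aware of earlier results on the codimension of a prescribed number of directions or of a prescribed higher singularity degree. Measuring a degeneracy by the number of parameters needed to make it persistent is a classical idea; see Arnold \cite{Arnold}.

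Section~\ref{sec:char} expresses both invariants through one flag of subspaces. Section~\ref{sec:dim} proves the dimension formulas. Section~\ref{sec:par} evaluates them and treats families of problems, and Section~\ref{sec:conc} concludes.

\section{Characterization of the two invariants}\label{sec:char}

\subsection{Spaces of problems and their dimensions}

We write $T(n)=n(n+1)/2$ and $t_+=\max\{t,0\}$. The Grassmannian of $k$-dimensional subspaces of a vector space $E$ is $\Gr(k,E)$, and $\cA_{n,k}$ is the manifold of $k$-dimensional affine subspaces of $\Sy_n$. Thus
\[
\dim\Gr(k,\Sy_n)=k\,(T(n)-k),\qquad \dim\cA_{n,k}=(k+1)(T(n)-k).
\]
We regard these spaces as semialgebraic sets in the usual way. All the subsets considered below are given by first-order formulas, so they are semialgebraic too. We will repeatedly count dimensions by fibres \cite[Chapter~4]{vdD}. If every fibre of a semialgebraic map $X\to Y$ has dimension at most $e$, then $\dim X\le\dim Y+e$. Equality holds if the map is onto and every fibre has dimension $e$.

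For a subspace $V\subseteq\R^n$ of dimension $q$, let $x|V$ be the restriction to $V$ of the quadratic form $x$. After choosing an orthonormal basis of $V$, it is an element of $\Sy_q$, well defined up to orthogonal congruence. In this way $F|V$ is an SDFP of order $q$. By convention, the problem of order $0$ is strongly feasible.

\subsection{The canonical flag}

We take two facts from \cite[Proposition~4 and Theorem~5]{LMT}.

\begin{proposition}\label{prop:LMT}
Let $F=L+c$ be an SDFP.
\begin{enumerate}
\item If $F$ is weakly infeasible, then $L\cap K_n\ne\{0\}$.
\item If $V$ is the kernel of a matrix in $L\cap K_n$, then $F$ and $F|V$ are both strongly feasible, both strongly infeasible, or both in weak status.
\end{enumerate}
\end{proposition}

Let $N(L)$ be the common kernel of the positive semidefinite elements of $L$. It is the kernel of any one of them that has maximum rank. The \emph{canonical flag} of $L$ is
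\[
V_0=\R^n,\qquad V_i=N(L|V_{i-1})\quad(i\ge1).
\]
This is what the forward procedure of \cite{LMT} produces if a direction of maximum rank is chosen at each step. The next proposition is a small refinement of the argument for the bound $n-1$ given there.

\begin{proposition}\label{prop:mu}
If $F$ is in weak status, then $\mu(F)$ is the least $i$ such that $F|V_i$ is feasible.
\end{proposition}
\begin{proof}
Suppose that $c'\in F$ and $c'|V_i\succeq0$. For $1\le t\le i$ choose $A_t\in L$ such that $A_t|V_{t-1}$ is positive semidefinite with kernel $V_t$. Applying item 2 of Proposition~\ref{prop:LMT} $i$ times shows that $c'+\mathrm{span}\{A_1,\dots,A_i\}$ is not strongly infeasible. Hence $\mu(F)\le i$.

Conversely, let $F'=L'+c'\subseteq F$ have dimension $m$ and distance zero to $K_n$. Suppose that $F|V_i$ is infeasible for $i=0,\dots,m$. Then each $F'|V_i$ is weakly infeasible, so there is $B_i\in L'$ with $B_i|V_i$ nonzero and positive semidefinite. By the definition of the flag, $B_i|V_{i+1}=0$. Therefore $B_0,\dots,B_m$ are linearly independent, which contradicts $\dim L'=m$.
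\end{proof}

Let $\cW_m(n,k)\subseteq\cA_{n,k}$ be the set of problems in weak status with $\mu(F)=m$. We omit $(n,k)$ when convenient. Thus $\cW_0$ consists of the weakly feasible problems, and $\cW_1,\cW_2,\dots$ partition the weakly infeasible ones. Since the canonical flag of $L|V_1$ is $V_1,V_2,\dots$, the two propositions give, for $m\ge1$,
\begin{equation}\label{rec}
F\in\cW_m\iff 0<\dim V_1<n,\quad F|V_1\in\cW_{m-1},\quad F\text{ is infeasible}.
\end{equation}
For $m\ge2$, the last condition follows from the preceding one.

Now let $F$ be feasible and put $\Lambda=F^\perp=L^\perp\cap c^\perp$. Facial reduction starts from $U_0=\R^n$. At step $i$ it picks $y\in\Lambda$ with $y|U_{i-1}$ nonzero and positive semidefinite, and sets $U_i=\ker(y|U_{i-1})$. It stops when there is no such $y$. Each $U_i$ contains the range of every feasible matrix. The \emph{singularity degree} of $F$ is the least number of steps in a complete run. The following fact is well known (see, e.g., \cite{SWW}).

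\begin{proposition}\label{prop:sd}
The singularity degree of $F$ is the least $d$ such that $V_{d}=V_{d+1}$ in the canonical flag of $\Lambda$.
\end{proposition}
\begin{proof}
The canonical flag, up to that index, is a complete run. Let $U_0,\dots,U_s$ be another one. The kernel of a positive semidefinite form is its zero set, so induction on $i$ gives $V_i\subseteq U_i$ for $i\le s$. Since $\Lambda|U_s$ has no nonzero positive semidefinite element, a second induction gives $U_s\subseteq V_i$ for all $i$. Hence $V_s=V_{s+1}$.
\end{proof}

\section{A dimension formula.}\label{sec:dim}

We now run the forward procedure in reverse and count the parameters gained at each step. Because the flag is determined by the problem, nothing is counted twice. The delicate point is to ensure that the direction we add really has maximum rank. This can impose equations that the triangular shape of the directions does not show.

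\subsection{Preliminaries}

Let $n=r+q$ with $r,q\ge1$, and let $V=\{0\}\times\R^q$. We write
\[
x=\begin{pmatrix}a&b\\ b^T&z\end{pmatrix},\qquad a\in\Sy_r,\quad b\in\R^{r\times q},\quad z=x|V\in\Sy_q .
\]
If $A\in\Sy_r$ is positive definite, a Schur complement shows that
\begin{equation}\label{schur}
x+t\diag(A,0)\succeq0\text{ for some }t\iff z\succeq0\text{ and $b$ vanishes on }\ker z.
\end{equation}
Let $H$ be the space of matrices with $z=0$, and split its dimension as
\[
T(r)+rq=g+h,\qquad g\ge1,\quad h\ge0.
\]
Let $\cG$ be the set of $G\in\Gr(g,H)$ that contain a matrix $\diag(A,0)$ with $A\succ0$. For a subspace $U\subseteq\R^q$, let $\rho_U:H\to\Hom(U,\R^r)$ be the surjection sending $x$ to the restriction of the linear map $b$ to $U$. Put
\[
\cG_U=\{G\in\cG\mid \rho_U(G)\ne\Hom(U,\R^r)\}.
\]

\begin{lemma}\label{lem:G}
The codimension of $\cG$ in $\Gr(g,H)$ is $(rq+1-g)_+$. Let $\dim U=q'\ge1$. Then $\cG_U$ is empty if $h=0$, and otherwise it is nonempty of codimension
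\[
rq+1-g+(g-rq')_++(g-rq)_+ .
\]
\end{lemma}
\begin{proof}
We may compute codimensions among ordered bases $(x_1,\dots,x_g)\in H^g$. Let $a_t,b_t$ be the blocks of $x_t$, and let $M$ be the $g\times rq$ matrix whose $t$-th row lists the entries of $b_t$. The tuple is a basis of a member of $\cG$ exactly when the map $\lambda\mapsto\sum_t\lambda_ta_t$, restricted to the left kernel of $M$, is injective and takes a positive definite value. For fixed $M$, this is an open condition on $(a_1,\dots,a_g)$. It can be satisfied if and only if
\begin{equation}\label{rank}
g-T(r)\le\rank M\le g-1 .
\end{equation}
It therefore suffices to count the matrices $M$.

Among $g\times s$ matrices, those of rank at most $g-1$ have codimension $(s+1-g)_+$. Those of rank exactly $\min\{g-1,s\}$ form a manifold of the same codimension. For $s=rq$ this rank satisfies \eqref{rank}, which proves the first assertion.

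If $h=0$, then $G=H$, so $\cG_U$ is empty. Assume $h\ge1$. In a basis of $\R^q$ adapted to $U$, the additional condition defining $\cG_U$ says that $rq'$ distinguished columns of $M$ are linearly dependent. If $g\le rq'$, this follows from \eqref{rank}. Then $\cG_U=\cG$ and the formula holds.

Let $g>rq'$. Some distinguished column is a combination of the other $rq'-1$, and there are finitely many choices for its position. Deleting it leaves a $g\times(rq-1)$ matrix $M'$ of the same rank as $M$. The matrix $M'$ and the $rq'-1$ coefficients determine $M$. So the admissible matrices $M$ form a set of dimension at most
\[
g(rq-1)-(rq-g)_++rq'-1 .
\]
To see that this is attained, let $M'$ have rank $\min\{g-1,rq-1\}$ and independent distinguished columns. These matrices form a nonempty open subset of the manifold of matrices of that rank. On this subset the parametrization is injective, and \eqref{rank} holds because $h\ge1$. The codimension is thus $g-rq'+1+(rq-g)_+$, which is the stated value.
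\end{proof}

\subsection{The cost of one step}

Keep $r,q,g,h$ as above, and let $k=\ell+g$ and $j=T(q)-\ell$, where $0\le\ell\le T(q)$. Let $\cY\subseteq\cA_{q,\ell}$ be a nonempty semialgebraic set that is invariant under orthogonal congruence. Define
\[
\cY^{\uparrow}=\{F=L+c\in\cA_{n,k}\mid \dim N(L)=q,\ F|N(L)\in\cY\}.
\]

\begin{proposition}\label{prop:step}
With this notation, the following hold.
\begin{enumerate}
\item Suppose that $L'\cap K_q=\{0\}$ for all $L'+c'\in\cY$. Then $\cY^\uparrow\ne\emptyset$ and
\[
\codim\cY^\uparrow=\codim\cY+1+g(j-1)+(g-1-rq)_+ .
\]
\item Suppose that $\dim N(L')=q'$ for all $L'+c'\in\cY$, where $0<q'<q$. Then $\cY^\uparrow\neq\emptyset$ if and only if $h\ge1$, and in that case
\[
\codim\cY^\uparrow=\codim\cY+1+g(j-1)+(g-rq')_++(g-rq)_+ .
\]
\item Suppose that $\cY=\cW_0(q,\ell)$. The infeasible members of $\cY^\uparrow$ form a set of codimension at least $2$. This set is empty if $h=0$, and has codimension exactly $2$ if $j=1$ and $g\le rq$.
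\end{enumerate}
Items 1 and 2 also hold for linear subspaces, with $\Gr(\ell,\Sy_q)$ and $\Gr(k,\Sy_n)$ in place of $\cA_{q,\ell}$ and $\cA_{n,k}$.
\end{proposition}
\begin{proof}
The space $N(L)$ ranges over $\Gr(q,\R^n)$, which has dimension $rq$. By orthogonal invariance, we may study the fibre where $N(L)=V$. Fix $F'=L'+c'\in\cY$. The spaces $F\in\cA_{n,k}$ with $F|V=F'$ correspond bijectively to pairs $(G,\varphi)$, where $G=L\cap H\in\Gr(g,H)$ and $\varphi:F'\to H/G$ is affine, through
\[
F=\{y+\diag(0,z)\mid z\in F',\ y\in\varphi(z)\}.
\]
There are $gh$ parameters for $G$ and $(\ell+1)h$ for $\varphi$, whereas
\[
\dim\cA_{n,k}=(\ell+g+1)(j+h)=\dim\cA_{q,\ell}+gh+(\ell+1)h+gj .
\]
Suppose that, for each $F'$, the admissible $G$ form a set of codimension $\gamma$, and that for each of them the admissible $\varphi$ contain a nonempty open set. Counting by fibres, the resulting set of problems has codimension
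\begin{equation}\label{count}
\codim\cY+gj-rq+\gamma .
\end{equation}
For linear subspaces $\varphi$ is linear, $\ell+1$ becomes $\ell$ throughout, and \eqref{count} is unchanged. To find the admissible pairs, observe that
\begin{equation}\label{NV}
N(L)=V\iff G\in\cG\ \text{ and }\ L\cap K_n\subseteq H.
\end{equation}

\emph{Item 1.} The second condition in \eqref{NV} is automatic. Apply \eqref{count} with $\gamma=(rq+1-g)_+=rq+1-g+(g-1-rq)_+$.

\emph{Item 2.} Put $U=N(L')$ and take $z\in L'\cap K_q$ with kernel $U$. Since $q'<q$, we have $z\ne0$. Suppose that $G\in\cG\setminus\cG_U$. Any lift of $z$ to $L$ can be corrected by an element of $G$ so that its block $b$ vanishes on $U$. By \eqref{schur}, $z$ then has a lift in $L\cap K_n$, so \eqref{NV} fails. Thus $G\in\cG_U$ is necessary.

Conversely, let $G\in\cG_U$. Take a nonzero functional on $\Hom(U,\R^r)$ that vanishes on $\rho_U(G)$. Its composition with $\rho_U$ induces a nonzero functional $\xi$ on $H/G$. Let $\varphi_0:L'\to H/G$ be the linear part of $\varphi$, and consider the condition
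\begin{equation}\label{open}
\xi(\varphi_0(z))>0\quad\text{for all nonzero } z\in L'\cap K_q .
\end{equation}
It is open, because $L'\cap K_q$ has a compact base. It is satisfied by $\varphi_0(z)=\mathrm{tr}(z)\,y_0$, where $\xi(y_0)=1$. Now let $x\in L\cap K_n$. Its block $z$ lies in $L'\cap K_q$, so $U\subseteq\ker z$, and $b$ vanishes on $U$. Therefore $\xi(\varphi_0(z))=0$. Under \eqref{open} this forces $z=0$, and \eqref{NV} holds. So the admissible $G$ are exactly the members of $\cG_U$, and each has an open set of admissible $\varphi$. Lemma~\ref{lem:G} and \eqref{count} give the result.

\emph{Item 3.} A weakly feasible problem has $j\ge1$, and it becomes strongly feasible when translated by any positive multiple of the identity. Hence $\codim\cY\ge1$. Since $G\in\cG$ is necessary, the expression in item 1 is a lower bound for $\codim\cY^\uparrow$, and it is at least $2$. If $h=0$, then $F$ contains $\diag(0,z)$ for every $z\in F'$, so $F$ is feasible.

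Finally, let $j=1$ and $g\le rq$. The hyperplanes $F'=y^\perp$ with $y\succ0$ are weakly feasible and form a set of codimension one in $\cA_{q,\ell}$. They meet $K_q$ only at $0$, so every $G\in\cG$ gives $N(L)=V$. Moreover, $F$ can be feasible only if the coset $\varphi(0)$ contains a matrix with $b=0$. The $b$-blocks of $G$ form a space of dimension at most $g-1<rq$, so this is a proper linear condition on $\varphi$. Thus $F$ is infeasible for an open dense set of $\varphi$. By \eqref{count}, these problems have codimension $1+g-rq+(rq+1-g)=2$.
\end{proof}

When $j=1$, the inequalities $1\le g\le rq$ read $T(q)\le k<T(n)-T(r)$. Written in terms of $L^\perp$, this is the range that indexes the components in \cite[Theorem~2]{JS}.

\subsection{The main result}

The following definition records the numbers $q_i=\dim V_i$ and $\ell_i=\dim L|V_i$.

\begin{definition}\label{def:path}
A \emph{path} of length $m\ge1$ from $(n,k)$ is a sequence of integer pairs $\tau=(q_i,\ell_i)_{i=0}^m$ with $(q_0,\ell_0)=(n,k)$ such that, writing $j_i=T(q_i)-\ell_i$,
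\[
q_0>\dots>q_m\ge1,\qquad \ell_0>\dots>\ell_m\ge0,\qquad j_0>\dots>j_{m-1}\ge j_m\ge1 .
\]
It is \emph{strict} if $j_{m-1}>j_m$. We put $r_i=q_{i-1}-q_i$, $g_i=\ell_{i-1}-\ell_i$ and $h_i=j_{i-1}-j_i$. The \emph{weight} of $\tau$ is
\[
w(\tau)=\sum_{i=1}^{m-1}\bigl(1+g_i(j_i-1)+e_i\bigr),\qquad e_i=(g_i-r_iq_{i+1})_++(g_i-r_iq_i)_+ .
\]
\end{definition}

Every path satisfies
\begin{equation}\label{gh}
g_i+h_i=T(r_i)+r_iq_i\ge q_i+1 ,
\end{equation}
with equality when $r_i=1$. We first show that the last step of a strict path can be put in the form required by item 3 of Proposition~\ref{prop:step}.

\begin{lemma}\label{lem:last}
For every strict path there is a strict path with the same origin and length, and no larger weight, that satisfies $j_m=1$ and $g_m\le r_mq_m$.
\end{lemma}
\begin{proof}
If $m\ge2$, first increase $\ell_{m-1}$, keeping $q_{m-1}$ fixed, until $g_{m-1}=1$ or $j_{m-1}=2$. This does not increase $g_{m-1}$ or $j_{m-1}$, and it leaves the terms of $w$ with $i\le m-2$ unchanged.

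For any $m\ge1$ we now have $\ell_{m-1}\ge1$ and $j_{m-1}\ge2$. Replace the last pair by $(q,T(q)-1)$, where $q$ is the largest integer with $T(q)\le\ell_{m-1}$. Then $1\le q<q_{m-1}$, and we get a strict path with $j_m=1$ and $1\le g_m\le q+1$. If $r_m\ge2$, it follows that $g_m\le r_mq$. If $r_m=1$, the same follows from \eqref{gh} and $h_m\ge1$.

For $m\ge2$ it remains to check that $e_{m-1}$ has not increased. If $g_{m-1}=1$, it is zero. If $j_{m-1}=2$, then $q=q_{m-1}-1$, which is at least the original $q_m$.
\end{proof}

\begin{theorem}\label{thm:W}
Let $m\ge1$. The set $\cW_m(n,k)$ is nonempty if and only if $m\le n-1$ and $m\le k\le T(n)-m-1$. In that case
\[
\codim\cW_m(n,k)=2+\min\{w(\tau)\mid \tau\text{ is a strict path of length $m$ from }(n,k)\}.
\]
\end{theorem}
\begin{proof}
For $F\in\cW_m$ let $\tau(F)=(\dim V_i,\dim L|V_i)_{i=0}^m$, and let $\cW(\tau)$ be the set of $F\in\cW_m$ with $\tau(F)=\tau$. We claim that $\tau(F)$ is always a strict path, and that every strict path $\tau$ satisfies
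\[
\codim\cW(\tau)\ge2+w(\tau),\quad\text{with equality if $j_m=1$ and $g_m\le r_mq_m$}.
\]
Here the empty set has infinite codimension.

By \eqref{rec}, each $F\in\cW_m$ has $0<q_1<n$. It has $g_1\ge1$, since a nonzero element of $L\cap K_n$ vanishes on $V_1$. For $m=1$, the problem $F|V_1$ is weakly feasible, so $j_1\ge1$, and the claim is item 3 of Proposition~\ref{prop:step}. For $m\ge2$, let $\tau'$ be $\tau$ without its first pair. Then \eqref{rec} gives $\cW(\tau)=\cW(\tau')^\uparrow$. Item 2 of Proposition~\ref{prop:step} applies with $q'=q_2$. It shows that $h_1\ge1$ is necessary, and that the codimension then increases by exactly $1+g_1(j_1-1)+e_1$. The claim follows by induction.

There are finitely many paths, so the claim and Lemma~\ref{lem:last} prove the formula. They also show that $\cW_m(n,k)$ is nonempty exactly when a strict path exists. Such a path forces $n\ge m+1$, $k\ge m$ and $j_0\ge m+1$. Conversely, let $n\ge m+1$, and take $q_i=m+1-i$ for $i\ge1$ and $\ell_m=0$. Each $g_i$ can be any integer from $1$ to $T(q_{i-1})-T(q_i)-1$. Hence $k=\sum_ig_i$ can be any integer from $m$ to $T(n)-m-1$.
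\end{proof}

\begin{example}
Let $n=3$ and $m=2$, so that $k\in\{2,3\}$ and $\dim\cA_{3,k}=12$. The only strict path is $(3,k),(2,1),(1,0)$. Up to a rotation, which accounts for three parameters, the members of $\cW_2(3,2)$ are given by
\[
x_{33}=0,\qquad x_{23}=\alpha,\qquad x_{13}=\gamma x_{22}+\beta,\qquad x_{12}=\gamma'x_{22}+\beta',
\]
with $\alpha\gamma\ne0$. The non-DWI example of \cite{LMT} is among them. The codimension is $12-8=4$, in agreement with $w=2$.

The members of $\cW_2(3,3)$ are obtained by dropping the last equation. The codimension is $12-6=6$, in agreement with $w=4$. Here $e_1=1$. This term accounts for the absence of $x_{12}$ from the third equation. If $x_{12}$ appeared there, $L$ would contain a positive semidefinite matrix of rank two, and one direction would suffice.
\end{example}

We turn to the singularity degree. Let $\cD_d(n,k)\subseteq\cA_{n,k}$ be the set of feasible problems of singularity degree $d$ that do not contain the zero matrix. For a path of length $d$, put
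\[
w^*(\tau)=w(\tau)+1+g_d(j_d-1)+(g_d-1-r_dq_d)_+ .
\]

\begin{theorem}\label{thm:D}
Let $d\ge1$.
\begin{enumerate}
\item Consider the spaces $\Lambda\in\Gr(\ell_0,\Sy_n)$ whose canonical flag satisfies $V_{d-1}\ne V_d=V_{d+1}\ne\{0\}$. The sequences $(\dim V_i,\dim\Lambda|V_i)_{i=0}^d$ that occur are exactly the paths of length $d$ from $(n,\ell_0)$. The spaces with a given path $\tau$ form a set of codimension $w^*(\tau)$.
\item The codimension of $\cD_d(n,k)$ is the minimum of $w^*(\tau)$ over all paths of length $d$ from $(n,T(n)-k-1)$. The set is empty if there is no such path.
\end{enumerate}
\end{theorem}
\begin{proof}
The subspaces in $\Gr(\ell_d,\Sy_{q_d})$ that meet $K_{q_d}$ only at $0$ form an open set, which is nonempty exactly when $j_d\ge1$. Starting from this set, apply the linear version of Proposition~\ref{prop:step}: item 1 once, and then item 2 a further $d-1$ times. As before, $g_i\ge1$ is necessary whenever $V_i\ne V_{i-1}$. This proves item 1.

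If $0\notin F$, then $\Lambda=F^\perp$ has dimension $T(n)-k-1$. The problems with a given $\Lambda$ are the sets $\{x\in\Lambda^\perp\mid\psi(x)=1\}$, where $\psi$ is a nonzero functional on $\Lambda^\perp$. They form a family of dimension $k+1=\dim\cA_{n,k}-\dim\Gr(T(n)-k-1,\Sy_n)$. Let the flag of $\Lambda$ become stationary at $V_d$. If one of these problems is feasible, then $V_d\neq\{0\}$, since $V_d$ contains the range of a nonzero solution. Conversely, if $V_d\ne\{0\}$, then Gordan's theorem applied to $\Lambda|V_d$ gives $x\in\Lambda^\perp\cap K_n$ with range $V_d$. Every $\psi$ with $\psi(x)>0$ then defines a feasible problem, and these $\psi$ form an open set. Item 2 now follows from item 1 and Proposition~\ref{prop:sd}.
\end{proof}

\section{Minimum number of parameters required to meet a degenerate problem}\label{sec:par}

\subsection{The least codimension}

By \eqref{gh}, step $i$ of a path must lose at least $q_i+1$ dimensions, divided between $g_i$ variables and $h_i$ equations. The main part of the weight comes from the products $g_ih_t$ with $i<t$. So a light path loses equations in its first half and variables in its second half.

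\begin{theorem}\label{thm:min}
Let $\kappa$ and $\sigma$ be given by \eqref{kappa} and \eqref{sigma}. For all $n>m\ge1$,
\[
\min_k\,\codim\cW_m(n,k)=\kappa(m),\qquad \min_k\,\codim\cD_m(n,k)=\sigma(m).
\]
The second equality remains true if problems containing $0$ are admitted.
\end{theorem}
\begin{proof}
For $m=1$ we have $w=0$ and $w^*\ge1$, and the strict path $(n,1),(1,0)$ has $w^*=1$. So let $m\ge2$. To treat both cases together, let $\epsilon=1$ when minimizing over strict paths and $\epsilon=0$ when minimizing over all paths. Then $j_{m-1}\ge1+\epsilon$. For $1\le i\le m-1$, define the nonnegative integers
\[
u_i=g_i-1,\qquad v_i=h_i-1,\qquad \alpha_i=m-1-i+\epsilon,\qquad \beta_i=i-1 .
\]
We have $j_i-1\ge\alpha_i+\sum_{i<t<m}v_t$, and therefore
\begin{equation}\label{expand}
w(\tau)\ge\sum_{i=1}^{m-1}\bigl(1+\alpha_i+\alpha_iu_i+\beta_iv_i+e_i\bigr)+\sum_{1\le i<t<m}u_iv_t ,
\end{equation}
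with equality if $j_{m-1}=1+\epsilon$.

Since $q_i\ge m+1-i$, \eqref{gh} gives $u_i+v_i\ge m-i$. If $v_i=0$, it also gives $g_i\ge r_iq_i>r_iq_{i+1}$, so that $e_i\ge1$. Considering $v_i=0$ and $v_i\ge1$ separately, we obtain
\begin{equation}\label{term}
\alpha_iu_i+\beta_iv_i+e_i\ge
\begin{cases}(m-i)\beta_i,&\alpha_i\ge\beta_i,\\ (m-i)\alpha_i+1,&\alpha_i<\beta_i.\end{cases}
\end{equation}
Substitute $t=m-i$. The quantity $\min\{\alpha_i,\beta_i\}=\min\{t-1+\epsilon,m-1-t\}$ is symmetric about $t=(m-\epsilon)/2$, and its values add up to $\lfloor(m-2+\epsilon)^2/4\rfloor$. The second case of \eqref{term} occurs $\lfloor(m-1-\epsilon)/2\rfloor$ times. Hence $w(\tau)\ge\omega_\epsilon$, where
\[
\omega_\epsilon=\binom m2+\epsilon(m-1)+\frac{m-\epsilon}2\Bigl\lfloor\frac{(m-2+\epsilon)^2}4\Bigr\rfloor+\Bigl\lfloor\frac{m-1-\epsilon}2\Bigr\rfloor .
\]
Expanding for each parity of $m$ gives $2+\omega_1=\kappa(m)$ and $1+\omega_0=\sigma(m)$. As $w^*\ge w+1$, Theorems~\ref{thm:W} and~\ref{thm:D} yield both lower bounds.

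For equality, take $q_i=m+1-i$ for $i\ge1$, $\ell_m=0$ and $\ell_{m-1}=2-\epsilon$. For $i\le m-1$, put $g_i=1$ if $\alpha_i\ge\beta_i$, and $g_i=q_i$ otherwise. This determines $\ell_0$, and by \eqref{gh} it defines a path with $j_m=1$ and $j_{m-1}=1+\epsilon$. In the first case $u_i=e_i=0$, and either $v_i=m-i$, or $i=1$ and $\beta_i=0$. In the second case $i\ge2$, so $v_i=0$, $u_i=m-i$ and $e_i=1$. Thus \eqref{term} is an equality for all $i$. The indices of the first case precede those of the second, so the last sum in \eqref{expand} vanishes, and $w=\omega_\epsilon$. For $\epsilon=0$ the last step has $g_m=2$ and $r_m=q_m=j_m=1$, so $w^*=w+1$.

Finally, consider problems of singularity degree $m$ with $0\in F$, so that $F=\Lambda^\perp$. They have codimension at least $T(n)-k\ge1$, which settles $m=1$. If the flag of $\Lambda$ reaches $\{0\}$, then $\Lambda$ contains a positive definite matrix by Proposition~\ref{prop:LMT}, and so $m=1$. For $m\ge2$, item 1 of Theorem~\ref{thm:D} therefore applies. It shows that these problems have codimension at least $\sigma(m)$ even among linear subspaces.
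\end{proof}

If $k=m$, so that all the variables are needed to approach the cone, then every $g_i$ equals $1$. Theorem~\ref{thm:W} gives the codimension $2+\sum_{q=2}^m(T(q)-q+1)=(m^3+5m+6)/6$. This exceeds $\kappa(m)$ from $m=5$ on. So the problems with the fewest variables are not the most common ones.

\subsection{Problems with many variables}

For $m=1$ the codimension is always $2$. For larger $m$ it depends on $k$ as follows. Let $\delta(k)=\min_q|k-T(q)|$ be the distance from $k$ to the nearest triangular number.

\begin{theorem}\label{thm:large}
Fix $m\ge2$. As $k\to\infty$, uniformly for $n\ge\sqrt{2k}+m/2$,
\[
\codim\cW_m(n,k)=\Bigl\lfloor\frac{(m-1)^2}4\Bigr\rfloor\sqrt{2k}+
\begin{cases}\delta(k)+O(1),& m\text{ even},\\ O(1),& m\text{ odd}.\end{cases}
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:last} we need only consider strict paths with $j_m=1$. Put $u_i=g_i-1$ and $v_i=h_i-1$ for $1\le i\le m$. Let $s=\lfloor m/2\rfloor$ and $\nu_i=\min\{i-1,m-i\}$, so that $\sum_i\nu_i=\lfloor(m-1)^2/4\rfloor$ and $\nu_1=\nu_m=0$. From $j_i-1=\sum_{t>i}h_t$ we get
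\begin{align}
w(\tau)&=m-1+\binom m2+\sum_{i=1}^m\nu_i(u_i+v_i)+R+\sum_{i<t}u_iv_t+\sum_{i<m}e_i,\label{wR}\\
T(q_i)&=k-\sum_{t\le i}u_t+\sum_{t>i}v_t+m+1-2i,\label{Tq}
\end{align}
where $R=\sum_{i\le s}(m+1-2i)u_i+\sum_{i>s}(2i-1-m)v_i\ge0$.

\emph{Upper bound.} For a positive integer $Q$, let $D=T(Q)-k-(m+1-2s)$. If $m$ is even, choose $Q$ to minimize $|D|$, so that $|D|=\delta(k+1)\le(Q+1)/2$. If $m$ is odd, choose the least $Q$ with $D\ge-1$, so that $D\le Q-2$. In both cases $T(Q-1)\le k$ and $Q=\sqrt{2k}+O(1)$, and $|D|\le Q-2$ for large $k$. Set $q_i=Q+s-i$ for $i\ge1$. Then $q_1<n$. Set
\[
u_i=0\ \ (i<s),\qquad u_s=(-D)_+,\qquad v_{s+1}=D_+,\qquad v_i=0\ \ (i>s+1),
\]
and determine the remaining $u_i,v_i$ from the equality in \eqref{gh}. They are nonnegative, and \eqref{Tq} holds at $i=s$. So we have a strict path from $(n,k)$ with $j_m=1$. On this path $u_i+v_i=q_i-1$ for $i\ge2$, and $\sum_{i<t}u_iv_t=0$. Each $e_i$ is at most $1$, because $g_i\le q_i$. Finally, $R=|D|$ for even $m$, and $R\le2$ for odd $m$. Now \eqref{wR} gives the upper bound.

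\emph{Lower bound.} By the upper bound, an optimal path has weight $O(\sqrt k)$. So by \eqref{wR}, the numbers $u_i$ for $i<m$ and $v_i$ for $i>1$ are $O(\sqrt k)$. Then \eqref{Tq} gives $q_i=\sqrt{2k}+O(1)$ for $1\le i<m$, and \eqref{gh} gives $u_i+v_i\ge\sqrt{2k}-O(1)$ for these $i$. If $m$ is even, all coefficients in $R$ are at least $1$, and \eqref{Tq} at $i=s$ gives $R\ge|T(q_s)-k-1|\ge\delta(k)-1$. Substituting in \eqref{wR} completes the proof.
\end{proof}

\subsection{Families of problems}

Suppose that problems are given by equations $\langle B_t,x\rangle=y_t$, $t=1,\dots,s$, so that their data lie in $E=(\Sy_n\times\R)^s$. A \emph{family with $p$ parameters} is a map $f$ from a subset of $\R^p$ to $E$.

\begin{corollary}\label{cor:fam}
Let $p\ge1$.
\begin{enumerate}
\item Let $f$ be a $C^1$ family on an open subset of $\R^p$. For almost every $\Delta\in E$, the following holds simultaneously for all members $F$ of the family $f+\Delta$. If $F$ is weakly infeasible, then $\kappa(\mu(F))\le p$. If $F$ is feasible with singularity degree $d\ge1$, then $\sigma(d)\le p$. In particular, $\mu(F)$ and $d$ are less than $2p^{1/3}$.
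\item Let $n>m\ge1$ and $\kappa(m)\le p$. For a suitable $s$, there is an affine family $f$ on a closed ball of $\R^p$ such that every continuous family uniformly close enough to $f$ has a weakly infeasible member with $\mu=m$. The same holds for feasible members of singularity degree $m$, provided that $\sigma(m)\le p$.
\end{enumerate}
\end{corollary}
\begin{proof}
For each $k$, consider the data whose equations define a space of dimension $k$. If there are any, they map onto $\cA_{n,k}$ with fibres of constant dimension, because the affine group of $\Sy_n$ acts transitively on $\cA_{n,k}$. By Theorem~\ref{thm:min}, the data violating the conclusion of item 1 therefore form a semialgebraic set $Z\subseteq E$ of codimension greater than $p$. This set is a finite union of smooth manifolds. The bad shifts $\Delta$ are the values of the $C^1$ map $(z,\theta)\mapsto z-f(\theta)$, $z\in Z$. Its domain has dimension less than $\dim E$, so they have measure zero. The last assertion of item 1 follows from $\kappa(m),\sigma(m)>m^3/8$.

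For item 2, take $k$ attaining the minimum in Theorem~\ref{thm:min} and $s=T(n)-k$. Extra parameters can be ignored, so assume $p=\kappa(m)$. The data of the problems in $\cW_m(n,k)$ form a semialgebraic set of codimension $p$ in $E$. This set contains the nonempty zero set of a smooth submersion $\psi$ from an open subset of $E$ to $\R^p$. Choose an affine $f$ such that $\psi(f(0))=0$ and $\psi\circ f$ has derivative the identity at $0$. On a ball of small radius $\eta$ about $0$ we have $\|\theta-\psi(f(\theta))\|\le\eta/2$. If $\tilde f$ is continuous and close enough to $f$, then $\theta\mapsto\theta-\psi(\tilde f(\theta))$ maps this ball into itself. By Brouwer's theorem, $\psi(\tilde f(\theta))=0$ for some $\theta$. The proof for the singularity degree is identical.
\end{proof}

Since $\kappa(m)$ and $\sigma(m)$ are $m^3/8+O(m^2)$, the largest persistent value of either invariant is $2p^{1/3}-O(1)$ once $n$ is large enough.

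Item 1 also applies to a family of programs that maximize $\langle B_0,x\rangle$ over $F\cap K_n$, with $B_0$ included in the perturbed data. Append the equation $\langle B_0,x\rangle=y_0$ and regard $y_0\in\R$ as one more parameter. The enlarged family contains the optimal level set of every member with finite optimal value. So, after almost every shift, that level set has singularity degree less than $2(p+1)^{1/3}$ when the value is attained. When the value is not attained, the level set is weakly infeasible and approaches the cone with fewer than $2(p+1)^{1/3}$ directions.

\section{Conclusion}\label{sec:conc}

We computed the codimension of the weakly infeasible SDFPs that need $m$ directions, and of the feasible SDFPs of singularity degree $d$. The least values are asymptotic to $m^3/8$ and $d^3/8$. The worst case $n-1$ of either invariant can therefore persist only in families with about $n^3/8$ parameters or more. Our results allow all the data to vary, and they give no bound for structured classes such as relaxations of polynomial optimization problems. It would be interesting to find the corresponding codimensions within such classes.

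\begin{thebibliography}{99}
\bibitem{AHO} F.~Alizadeh, J.-P.~A. Haeberly and M.~L. Overton. Complementarity and nondegeneracy in semidefinite programming. \emph{Math. Program.} 77, 1997.
\bibitem{Arnold} V.~I. Arnold. On matrices depending on parameters. \emph{Russian Math. Surveys} 26, 1971.
\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Facial reduction for a cone-convex programming problem. \emph{J. Austral. Math. Soc. Ser. A} 30, 1981.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DJS} M.~D\"ur, B.~Jargalsaikhan and G.~Still. Genericity results in linear conic programming---a tour d'horizon. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{JS} Y.~Jiang and B.~Sturmfels. Bad projections of the PSD cone. \emph{Collect. Math.} 72, 2021. arXiv:2006.09956.
\bibitem{LP} M.~Liu and G.~Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. \emph{Math. Program.} 167, 2018. arXiv:1507.00290.
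\bibitem{LMT} B.~F. Louren\c{c}o, M.~Muramatsu and T.~Tsuchiya. A structural geometrical analysis of weakly infeasible SDPs. arXiv:1507.06843, 2015.
\bibitem{P26} G.~Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.
\bibitem{PT} G.~Pataki and A.~Touzov. An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone. arXiv:2110.11437, 2021.
\bibitem{PTu} G.~Pataki and L.~Tun\c{c}el. On the generic properties of convex optimization problems in conic form. \emph{Math. Program.} 89, 2001.
\bibitem{SWW} S.~Sremac, H.~J. Woerdeman and H.~Wolkowicz. Error bounds and singularity degree in semidefinite programming. \emph{SIAM J. Optim.} 31, 2021. arXiv:1908.04357.
\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10, 2000.
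\end{thebibliography}

\end{document}
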